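# When Is a Wrong Predictor Still Good? An Exact Criterion and Sharp Rates for Radial Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

Wen, Liu, Zhou, Zeng and Su showed that a radial tanh filter can track the Bayes posterior of a slowly switching Gaussian HMM while the two update maps move arbitrarily far apart. Their theorem fixes the number of states and the means, treats one logarithmic horizon, and states no rate. We determine when this agreement holds and how fast it sets in.

When the number $K$ of scalar Gaussian states and their means vary with the switch probability $q$, we compute the expected posterior KL at every time, up to an absolute additive constant. It vanishes uniformly in time if and only if an explicit number of independent observations suffices to identify the state. For unit spacing the condition is $K=o((\log(1/q))^{2/5})$.

For fixed, possibly non-Gaussian emissions, let $L\sim\log(1/q)$ be the confidence scale. The largest expected KL over all times is $(C_\star+o(1))L^{-4}$. At every horizon much longer than $L^{2/3}$ it is $\exp\{-(\Gamma+o(1))(3L^2)^{1/3}\}$. We identify both constants, and for two states we express $\Gamma$ through Rényi divergences. We also prove that the update gap diverges at the states Bayes typically visits.

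## 1 Introduction

A recurrent filter can differ greatly from Bayes' rule and still predict well. Wen et al. [1] gave an explicit example, which replaces Bayesian mixing by a radial contraction of the logits. For a fixed symmetric HMM with scalar Gaussian emissions, they proved that the expected KL between the two posteriors tends to zero at time $H(q)=\lceil\log(1/q)/c\rceil+1$.

At that time the chain has usually not switched at all. Their paper leaves open longer horizons, growing $K$, nearly colliding means, optimal rates, and any converse. We address each of these for their filter.

The controlling quantity is a memory length. The radial filter behaves like a posterior formed from roughly its last $n$ observations. For Gaussian means $\mu_i$ with average $\bar\mu$ and unit variance, $n=1+\nu$, where $\nu>0$ solves

$$
\nu^3\sum_i(\mu_i-\bar\mu)^4+\nu^2\sum_i(\mu_i-\bar\mu)^2=L^2. \tag{1}
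$$

Our main theorem says that the filter is accurate exactly when $n$ observations leave vanishing uncertainty about the state. A second theorem gives the exact rates for fixed emissions. Either one implies the path-law theorem of [1], and neither needs the latent process to be symmetric or Markov.

## 2 Related Work

**The radial filter.** The closest work is [1], and we know of no later improvement of it. As written, its proof gives bounds $O(L^{-2})$ for $K\ge3$ and $O(L^{-1})$ for $K=2$, at time $H(q)$. We reuse four of its ideas: Abel summation for adaptive weights, the representation of the Gaussian filter by two scalars, the softmax curvature bound, and the path-mixture estimate for exact Bayes.

**Filtering under rare switches.** Khasminskii and Zeitouni [2] found the asymptotic Bayes misclassification probability, of order $q\log(1/q)$. Golubev [3] treated squared error. Zhao et al. [4] attain the order $q\log(1/q)$ with a linear logit filter, building on adaptive social learning [5]. Pambukyan and Nersisyan [6] obtain sharp misclassification constants for sliding windows. Conditioning on a recent window without switches is standard in this literature. The approximate filters in [4–6] have a memory length chosen in advance. The memory of the radial filter is random and depends on all the emission laws.

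**Nonlinear discounting.** Barendregt, Josić and Kilpatrick [7] numerically compare linear, bounded and cubic discounting with the ideal observer in a binary diffusion model. A cubic drift appears here as a scaling limit. We analyze it with standard large deviation tools [8], and our binary calculation is a one-dimensional quasipotential argument in the sense of [9].

## 3 Problem Setup: Slow Switching and the Radial Filter

Let $\mathcal C$ subtract the coordinate average of a vector. On centered vectors use the Hilbert norm $\|z\|=\sqrt2\,\|z\|_2$ and its inner product. Then $|z_i-z_j|\le\|z\|$.

**Definition 1 (Model and filters).** Let $K\ge2$ and $0<q\le1/4$. Each $S_t$, $t\ge1$, is uniform on $\{0,\dots,K-1\}$, and $\Pr(S_{t+1}\ne S_t)\le q$. Given the latent path, the observations $X_t\sim f_{S_t}$ are independent. The $f_s$ are positive densities of distinct laws on a common measure space. Put

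$$
\alpha=1-\frac{Kq}{K-1},\qquad L=\log\frac{(K-1)(1-q)}q,\qquad \beta(r)=\frac{L\tanh(\alpha r/L)}r,
$$

with $\beta(0)=\alpha$. The radial map is $R_q(z)=\beta(\|z\|)z$, and the radial filter is

$$
z_0=0,\qquad z_t=R_q(z_{t-1})+g_t,\qquad g_t=\mathcal C(\log f_j(X_t))_j .
$$

Let $p^E_t$ be the law of $S_t$ given $X_{1:t}$. We study

$$
\mathcal K_t=\mathbb E\,D_{\rm KL}(p^E_t\,\|\,\operatorname{softmax}z_t).
$$

We let $q\to0$ in one of two regimes. In both, $d_{\min}=\min_{i\ne j}D_{\rm KL}(f_i\|f_j)$.

- **(G) Varying Gaussian emissions.** Here $f_s=\mathcal N(\mu_s,1)$ on $\mathbb R$. Both $K$ and the means may depend arbitrarily on $q$, subject to $K\le q^{-1/\varepsilon}$ and $d_{\min}\ge q^{1-\varepsilon}$ for a fixed $\varepsilon\in(0,1/2]$.
- **(F) Fixed emissions.** Here $K$ and the $f_s$ are fixed, and $\|g_1\|$ has all exponential moments under each $f_s$.

Regime (F) includes Gaussians with a common covariance in any dimension, Poisson laws, and finite alphabets.

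The *symmetric chain* jumps to each other state with probability $q/(K-1)$. With $P_q$ its transition matrix, the exact mixing map is $\Phi_q(z)=\mathcal C\log(P_q^\top\operatorname{softmax}z)$, and the exact logits are $z_t^E=\mathcal C\log p_t^E$. After rescaling the observations and shifting the latent index, the model of [1] is this chain and lies in both regimes.

In the *frozen model*, $S$ is uniform and the observations are i.i.d. from $f_S$ given $S$. Write $\mathbb E_s$ and $\Pr_s$ for this model given $S=s$, and let

$$
h(t)=\mathsf H(S\mid X_{1:t})
$$

be its conditional entropy. In regime (G), extend $h$ to real $t>0$ by $h(t)=\mathsf H(S\mid\sqrt t\,\mu_S+Z)$, with $Z$ an independent standard Gaussian. By data processing, $h$ is nonincreasing.

## 4 Main Results and Proof Mechanism

As in [1], let $\mathcal D_q(z)$ be the largest coordinate of $\Phi_q(z)-R_q(z)$ minus the smallest. Let $\mathbf e_s$ denote a standard basis vector, and put $\kappa=\|\mathcal C\mathbf e_s\|=\sqrt{2(K-1)/K}$.

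**Theorem 2 (Updates diverge on typical paths).** Consider the symmetric chain.

(a) For every $K\ge2$ and $q\le1/4$, $\ \sup_z\mathcal D_q(z)\ge(1-\tanh1)L-\log3$.

(b) In regime (F), fix $0<c<d_{\min}$ and let $t=t(q)\ge H(q)$. Then, in probability,

$$
\frac{\|z^E_t-z_t\|}L\to\kappa,\qquad \frac{\mathcal D_q(z^E_t)}L\to1-\frac{\tanh\kappa}\kappa>0,
$$

while $D_{\rm KL}(\operatorname{softmax}\Phi_q(z_t^E)\|\operatorname{softmax}R_q(z_t^E))\to0$.

**Theorem 3 (Exact criterion for predictive convergence).**

**Setting.** Work in regime (G), with $n=1+\nu$ given by (1).

**Conclusion.** There is an absolute constant $C$ such that, for $q\le q_0(\varepsilon)$ and every $t\ge1$,

$$
\bigl|\mathcal K_t-[h(t\wedge n)-h(t)]\bigr|\le C. \tag{2}
$$

Along any sequence $q\to0$, the following are equivalent:

1. $h(n)\to0$.
2. $\sup_{t\ge1}\mathcal K_t\to0$.
3. $\mathcal K_{t(q)}\to0$ for some choice of horizons $t(q)\ge\log(1/q)/d_{\min}$.

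**Corollary 4 (Two thresholds).** In regime (G), these conditions hold

- for $K$ equally spaced means with spacing $\Delta\le1$, if and only if $K^{5/2}=o(\Delta\log(1/q))$;
- for the three means $0,1,R$ with $R\ge2$, if and only if $R^2=o(\log(1/q))$.

The second case shows that one distant, easily recognized state can destroy the filter's ability to separate two others.

To state the rates, let $G_t=g_1+\dots+g_t$ and $a_s=\mathbb E_sg_1$. Let $\Lambda_s^*$ be the Legendre transform of $\Lambda_s(\theta)=\log\mathbb E_se^{\langle\theta,g_1\rangle}$. Put

$$
\psi_s(y)=\Bigl(\min_{j\ne s}(y_s-y_j)\Bigr)_+,\qquad y^s=a_s/\|a_s\|^{2/3}.
$$

Since $(a_s)_s-(a_s)_j=D_{\rm KL}(f_s\|f_j)$, we have $\psi_s(y^s)>0$. Define

$$
\mathcal V_s(T,x)=\inf_{y(0)=x}\left\{\int_0^T\Lambda_s^*\bigl(\dot y+\|y\|^2y\bigr)\,dv+\psi_s(y(T))\right\}, \tag{3}
$$

where the infimum is over absolutely continuous centered paths. Set $\Gamma_s=\inf_{T>0}\mathcal V_s(T,y^s)$ and $\Gamma=\min_s\Gamma_s$.

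**Theorem 5 (Sharp rates).**

**Setting.** Work in regime (F), and put $N=(3L^2)^{1/3}$.

**Conclusion.** (a) We have $\sup_{t\ge1}\mathcal K_t=(C_\star+o(1))L^{-4}$, where $C_\star=\max_tc_t\in(0,\infty)$ and, in the frozen model,

$$
c_t=\frac1{18}\,\mathbb E\operatorname{Var}_{j\sim\operatorname{softmax}G_t}\Bigl(\sum_{k<t}\|G_k\|^2(G_k)_j\Bigr).
$$

(b) We have $0<\Gamma<\infty$. For every choice of horizons with $t(q)/N\to\infty$,

$$
\mathcal K_{t(q)}=\exp\{-(\Gamma+o(1))N\}.
$$

In particular, this holds uniformly over $t\ge H(q)$.

**Logical separation.** By Theorem 2(a), the worst-case update gap is at least of order $L$ on both sides of the thresholds in Corollary 4. The Bayes entropy at time $H(q)$ also vanishes on both sides, by (6) and Lemma 9 below. What changes at a threshold is whether the radial memory is long enough to resolve the means.

**Mechanism.** Two radial filters reading the same data are within $3L/\sqrt k$ of each other after $k$ steps, whatever the data. This removes old switches from the problem. In the frozen model the radial state is a convex combination of sliding-window logits, and we show that its mean window length is typically comparable to $t\wedge n$. A counting argument then compares its loss with $h(t\wedge n)$, with no dependence on $K$. For fixed emissions, rescaling time and logits by $N$ produces the cubic drift in (3).

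**Scope.** The table compares the statements proved.

| Object | Wen et al. [1] | This paper |
|---|---|---|
| Horizon | $H(q)$ | all times |
| Gaussian states and means | fixed | vary with $q$, as in (G) |
| Converse | none | necessary and sufficient condition |
| Rate for fixed emissions | stated as $o(1)$ | worst-time constant and long-time exponent |
| Emissions for fixed $K$ | scalar Gaussian | all of (F) |
| Switching | symmetric Markov | any process in Definition 1 |
| Diverging updates | at a chosen input | at typical Bayes states |

## 5 Binary Specialization

Let $D_a(f\|f')=(a-1)^{-1}\log\int f^af'^{\,1-a}$ be the Rényi divergence.

**Proposition 6 (The binary exponent).** In regime (F) with $K=2$,

$$
\Gamma=\min_{s\in\{0,1\}}\int_0^1D_a(f_s\|f_{1-s})^{1/3}\,da .
$$

*Proof.* See Appendix B.8. ∎

For Gaussians with a common variance, $D_a=a\,d_{\min}$. Therefore, uniformly over $t\ge H(q)$,

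$$
\mathcal K_t=\exp\Bigl\{-\bigl(\tfrac34+o(1)\bigr)(3d_{\min}L^2)^{1/3}\Bigr\}.
$$

This range includes the endpoint $\lceil8/q\rceil$, which [1] examined numerically. The loss decays faster than every power of $1/L$, but more slowly than every positive power of $q$.

## 6 Limitations

Theorem 3 is restricted to scalar Gaussians in regime (G). It excludes $d_{\min}=O(q)$, where the chain may switch before the closest states can be distinguished. For $K\ge3$ we give $\Gamma$ by a variational formula and not in closed form. The converse concerns the radial filter and is not a criterion for arbitrary recurrences or learned models. We report no experiments.

## 7 Conclusion

The radial filter remembers about $n$ observations, with $n$ given by (1). In regime (G), its expected KL vanishes at all horizons precisely when that many observations identify the state. For fixed emissions it always vanishes, at the rates in Theorem 5, although the updates disagree by order $L$ on typical paths of the symmetric chain.

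## Appendix A: Proof Roadmap

Sections B.1 and B.2 reduce the problem to the frozen model, uniformly in time. Section B.3 determines the Gaussian memory length, and B.4 compares posteriors of comparable precision. Together they give Theorem 3 in B.5. Section B.6 proves Theorem 5 without using B.3–B.5. Sections B.7 and B.8 prove Theorem 2 and Proposition 6.

## Appendix B: Proofs of the Main Results

### B.1 Preliminaries

Write $\ell_s(z)=\log\sum_je^{z_j-z_s}$ for the log loss. The function $\psi_s$ is 1-Lipschitz and positively homogeneous. Also,

$$
\begin{gathered}
|\ell_s(z)-\ell_s(z')|\le\|z-z'\|,\qquad \ell_s(z)\le e^{\|z-z'\|}\ell_s(z'),\\
(\log2)\,e^{-\psi_s(z)}\le\ell_s(z)\le(K+\|z\|)\,e^{-\psi_s(z)}.
\end{gathered} \tag{4}
$$

The second inequality uses $\log(1+cx)\le c\log(1+x)$ for $c\ge1$. The last line follows by treating $\psi_s(z)>0$ and $\psi_s(z)=0$ separately.

With $\delta=z-z'$, Taylor's formula for log-sum-exp gives the curvature bound used in [1]:

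$$
\begin{aligned}
D_{\rm KL}(\operatorname{softmax}z\|\operatorname{softmax}z')
&=\int_0^1(1-\theta)\operatorname{Var}_{j\sim\operatorname{softmax}(z-\theta\delta)}(\delta_j)\,d\theta\\
&\le\|\delta\|^2\min\{1,Ke^{-\min(\psi_s(z),\psi_s(z'))}\}.
\end{aligned} \tag{5}
$$

Here we bounded the variance by the mean of $(\delta_j-\delta_s)^2$.

Since $\log(1+\sum x_j)\le\sum\sqrt{x_j}$ for $x_j\ge0$,

$$
h(t)\le\max_s\sum_{j\ne s}\Bigl(\int\sqrt{f_sf_j}\Bigr)^t,\qquad\text{and in (G),}\quad h(t)\le2\sum_{i\ge1}e^{-td_{\min}i^2/4}. \tag{6}
$$

Next,

$$
1-\beta(r)\le2q+\frac{r^2}{3L^2},\qquad \beta(r)^{-2}\ge1+\frac{2r^2}{3L^2}. \tag{7}
$$

The first bound follows from $\tanh x\ge x-x^3/3$. For the second, differentiate $\coth x-1/x=\sum_{k\ge1}2x/(x^2+\pi^2k^2)$. This gives $x^{-2}-\sinh^{-2}x\le1/3$, so $x^2\coth^2x\ge1+2x^2/3$. Now use $\alpha\le1$.

Write $\beta_k=\beta(\|z_k\|)\in(0,1)$. For fixed $t$, let $\gamma_k=\beta_k\cdots\beta_{t-1}$ for $1\le k<t$, with $\gamma_t=1$ and $\gamma_0=0$. The next lemma restates the Abel summation of [1].

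**Lemma 7 (Mixture of windows).** The numbers $\lambda_m=\gamma_{t-m+1}-\gamma_{t-m}$ are nonnegative and sum to one, and

$$
z_t=\sum_{k=1}^t\gamma_kg_k=\sum_{m=1}^t\lambda_m(g_{t-m+1}+\dots+g_t).
$$

*Proof.* Unroll the recursion. The $\gamma_k$ increase to one, so the sums telescope. ∎

### B.2 Removing the switches

**Lemma 8 (Synchronization).** Two radial recursions with arbitrary initial states and the same scores satisfy $\|z_k-z'_k\|\le3L/\sqrt k$ for every $k\ge1$.

*Proof.* Let $r=\|x\|$ and $r'=\|x'\|$. Since $\beta(r)$ decreases and $r\beta(r)$ increases,

$$
|r\beta(r)-r'\beta(r')|\le\min\{\beta(r),\beta(r')\}\,|r-r'|.
$$

Hence

$$
\begin{aligned}
\|R_qx-R_qx'\|^2&=(r\beta(r)-r'\beta(r'))^2+2\beta(r)\beta(r')(rr'-\langle x,x'\rangle)\\
&\le\beta(r)\beta(r')\|x-x'\|^2.
\end{aligned}
$$

By (7) and $r^2+r'^2\ge\|x-x'\|^2/2$, we have $(\beta(r)\beta(r'))^{-2}\ge1+\|x-x'\|^2/(3L^2)$.

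Put $\delta_k=\|z_k-z_k'\|$. Since $\|R_q\|\le L$, we have $\delta_k\le2L$ for $k\ge1$. Using $\sqrt{1+x}\ge1+x/3$ on $[0,3]$, we get $\delta_{k+1}^{-2}\ge\delta_k^{-2}+1/(9L^2)$ as long as the copies differ. Induction finishes the proof. ∎

Let $J_t=K^{-1}\sum_s\mathbb E_s\ell_s(z_t)$ be the radial log loss in the frozen model. Note that $J_t\ge h(t)$. In regime (F), set $\varepsilon=1/2$.

**Lemma 9 (Uniform reduction).** For small $q$ and all $t\ge1$,

$$
|\mathbb E\ell_{S_t}(z_t)-J_t|+|\mathsf H(S_t\mid X_{1:t})-h(t)|\le q^{\varepsilon/4}.
$$

Consequently $|\mathcal K_t-(J_t-h(t))|\le q^{\varepsilon/4}$. In regime (G), the threshold for $q$ depends only on $\varepsilon$.

*Proof.* For $i\le t$, let $X_i'=X_i$ if $S_i=S_t$, and otherwise draw $X_i'$ afresh from $f_{S_t}$. Then $(S_t,X'_{1:t})$ follows the frozen model. Let $z'$ be its radial filter.

Put $t_*=\lceil q^{-1+\varepsilon/2}\rceil$ and $m=t\wedge t_*$. Let $I$ indicate that the last $m$ latent states are not all equal. Then $\pi=\Pr(I=1)\le q^{\varepsilon/2}$.

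Always $\|z_t-z'_t\|\le2L$, because $X'_t=X_t$. On $\{I=0\}$ the distance is zero if $t\le t_*$, and otherwise at most $3L/\sqrt{t_*}$ by Lemma 8. By (4), the log losses differ by at most $2L\pi+3L/\sqrt{t_*}$.

Conditioning on $I$ changes a conditional entropy by at most $\mathsf H(I)$. The last $m$ observations in the two models agree on $\{I=0\}$. Therefore

$$
|\mathsf H(S_t\mid X_{t-m+1:t})-h(m)|\le\mathsf H(I)+\pi\log K.
$$

This handles the entropies for $t\le t_*$. For $t>t_*$, both lie in $[0,\,h(t_*)+\mathsf H(I)+\pi\log K]$.

By (6), $h(t_*)\le K\exp(-q^{-\varepsilon/2}/4)$. Also $t_*\ge q^{-3/4}$, and $L$ and $\log K$ are $O_\varepsilon(\log(1/q))$. Every error is thus $o(q^{\varepsilon/4})$. Finally, $\mathcal K_t=\mathbb E\ell_{S_t}(z_t)-\mathsf H(S_t\mid X_{1:t})$. ∎

### B.3 The Gaussian memory length

In B.3–B.5 we work in the frozen model of regime (G), with $q\le q_0(\varepsilon)$. Constants $c,C$ are absolute unless stated otherwise.

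Translate so that $\bar\mu=0$, and put $w=(\mu_j)_j$. Given $S=s$, we have $g_k=a_s+w\xi_k$, where the $\xi_k$ are i.i.d. standard Gaussians and $a_s=-\mathcal C((\mu_j-\mu_s)^2/2)_j$. Let $T_m=\xi_{t-m+1}+\dots+\xi_t$. Lemma 7 gives

$$
z_t=U_ta_s+V_tw,\qquad U_t=\sum_k\gamma_k=\sum_m\lambda_mm\in[1,t],\qquad V_t=\sum_m\lambda_mT_m. \tag{8}
$$

Define $n_s=1+\nu_s$, where $\nu_s>0$ solves $\|a_s\|^2\nu_s^3+\|w\|^2\nu_s^2=L^2$. Since $\|w\|^2\ge2d_{\min}\ge q$, we have $qn_s\le q+L\sqrt q\le1$. Write $[x]_*=\max(x,1/x)$, and let $\mathsf B$ be a standard Brownian motion.

**Lemma 10 (Upper bound on memory).** For all $t$, $\ \mathbb E_sU_t^4\le Cn_s^4$.

*Proof.* Let $m=\lceil4n_s\rceil$. Choose $\varsigma\in\{\pm1\}$ so that $\bar g=a_s+\varsigma w/\sqrt m$ satisfies $\|\bar g\|^2\ge\|a_s\|^2+\|w\|^2/m$. Then $\rho=m\|\bar g\|$ is at least $\max(\sqrt m\,\|w\|,\,L/\sqrt m)$.

Consider any block of $m$ steps. Relabel it to begin at time zero, with arbitrary $z_0$. Let

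$$
\mathcal T=\Bigl\{\Bigl|\sum_{i\le k}(\xi_i-\varsigma/\sqrt m)\Bigr|\le\sqrt m/64\ \text{ for all }k\le m\Bigr\}.
$$

Its probability is at least $\Pr(\sup_{v\le1}|\mathsf B_v-v|\le1/64)>0$.

Put $\Pi_k=\beta_0\cdots\beta_{k-1}$ and $\theta_k=\sum_{i=1}^k\Pi_i^{-1}$. On $\mathcal T$, summation by parts as in Lemma 7 gives

$$
\|z_k-\Pi_k(z_0+\theta_k\bar g)\|\le\sqrt m\,\|w\|/32\le\rho/32\qquad(0\le k\le m).
$$

The set $\{\theta:\|z_0+\theta\bar g\|\le\rho/8\}$ is empty or an interval of length at most $m/4$. Consecutive $\theta_k$ differ by at least one. Hence at least $m/2$ indices $0\le k<m$ have $\theta_k$ outside this set.

If $\Pi_m\ge1/2$, each such index has $\|z_k\|\ge\rho/32\ge L/(32\sqrt m)$. By (7),

$$
\Pi_m^{-2}\ge\Bigl(1+\frac1{1536m}\Bigr)^{m/2}\ge1+\frac1{3072}.
$$

So in all cases $\Pi_m\le1-c$ on $\mathcal T$, whatever the initial state.

The events $\mathcal T$ for disjoint blocks are independent. Dividing time into blocks backward from $t$ gives $(\mathbb E_s\gamma_k^4)^{1/4}\le(1-c')^{\lfloor(t-k)/m\rfloor}$ for an absolute $c'>0$. Sum over $k$ using Minkowski's inequality. ∎

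**Lemma 11 (Noise at the scale of the memory).** Let $\varphi(x)=x^{9/20}+x^{11/20}$. For every real $m>0$,

$$
|V_t|\le\Xi\sqrt m\,\varphi(U_t/m),\qquad\text{where }\mathbb E_s\Xi^8\le C.
$$

*Proof.* Take $\Xi=\max_{k\le t}|T_k|/(\sqrt m\,\varphi(k/m))$. The bound on $V_t$ follows from (8) and concavity of $\varphi$. By Brownian scaling, $\Xi$ is stochastically dominated by

$$
\sum_{i\in\mathbb Z}\ \sup_{v\le2^{i+1}}|\mathsf B_v|\big/\varphi(2^i).
$$

The $i$th term has $L^8$ norm at most $C2^{-|i|/20}$. ∎

**Lemma 12 (Lower bound on memory).** For all $k,t\ge1$ and $x\ge1$,

$$
\mathbb E_s(1-\beta_k)\le C/n_s,\qquad \Pr_s\bigl([U_t/(t\wedge n_s)]_*>x\bigr)\le C/x.
$$

*Proof.* The first claim is trivial if $\nu_s\le1$. Otherwise $n_s\le2\nu_s$. Lemma 10, Lemma 11 with $m=n_s$, and Cauchy–Schwarz give $\mathbb E_sV_k^2\le Cn_s$. Thus

$$
\mathbb E_s\|z_k\|^2\le C(\|a_s\|^2\nu_s^2+\|w\|^2\nu_s)=CL^2/\nu_s.
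$$

Now apply (7) and $qn_s\le1$.

The upper tail of $U_t$ follows from Lemma 10 and $U_t\le t$. For the lower tail, assume $x\ge3$ and put $y=(t\wedge n_s)/x$. Since $U_t\ge1$, we may assume $y\ge1$. Then $m=\lceil2y\rceil\le3y\le t$, and

$$
U_t\ge m\gamma_{t-m+1}\ge m\Bigl(1-\sum_{k=t-m+1}^{t-1}(1-\beta_k)\Bigr).
$$

If $U_t\le y$, the last sum is at least $1/2$. By Markov's inequality, this has probability at most $Cm/n_s\le C/x$. ∎

**Lemma 13 (One scale serves most states).** For uniform $S$ and $x\ge1$, $\ \Pr([n_S/n]_*>x)\le C/x^2$.

*Proof.* Let $Y$ be uniform on the centered means. Put $m_k=\mathbb EY^k$ and $\sigma_s^2=\operatorname{Var}(Y^2-2\mu_sY)$. Then

$$
\rho_s:=\frac{\|a_s\|^2}{Km_4}=\frac{\sigma_s^2}{2m_4},\qquad \|w\|^2=2Km_2.
$$

The two coefficients defining $\nu_s$ are therefore $\rho_s$ and $2$ times those in (1). Both terms have degree at least two, so $[n_s/n]_*^2\le2[\rho_s]_*$. It remains to bound the two tails of $\rho_S$. The upper tail follows from

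$$
\mathbb E\rho_S\le(m_4+4m_2^2)/(2m_4)\le5/2.
$$

For the lower tail, let $\eta\le1/64$ and $A=\{s:\rho_s\le\eta\}$. Suppose $s\in A$, and set $r=\mathbb E(Y-\mu_s)^2=m_2+\mu_s^2$. Then

$$
m_4=\operatorname{Var}(Y^2)+m_2^2\le2\sigma_s^2+8\mu_s^2m_2+m_2^2\le4\eta m_4+8m_2r,
$$

so $m_4\le16m_2r$. For any $j\in A$, the triangle inequality for standard deviations gives $2|\mu_j-\mu_s|\sqrt{m_2}\le\sigma_j+\sigma_s$. Hence

$$
(\mu_j-\mu_s)^2\le2\eta m_4/m_2\le32\eta r\le r/2.
$$

The variable $(Y-\mu_s)^2$ has mean $r$ and variance $\sigma_s^2$. Chebyshev's inequality now gives $|A|/K\le4\sigma_s^2/r^2\le128\eta$. ∎

Lemmas 12 and 13, each applied at level $\sqrt x$, show that $u=U_t/(t\wedge n)$ satisfies $\Pr([u]_*>x)\le Cx^{-1/2}$. Thus $\mathbb E[u]_*^{2/5}\le C$. Lemma 11 with $m=t\wedge n$ gives $V_t^2/U_t\le4\Xi^2[u]_*^{1/10}$. By Cauchy–Schwarz,

$$
\mathbb E\Bigl[\Bigl(\log\frac{U_t}{t\wedge n}\Bigr)^2+\Bigl(\frac{V_t^2}{U_t}\Bigr)^2\Bigr]\le C\qquad\text{for all }t\ge1. \tag{9}
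$$

### B.4 Comparing posteriors uniformly in $K$

For real points $x_0,\dots,x_{K-1}$ and uniform $S$, put $\delta_j=x_j-x_S$ and

$$
F(u,v)=\log\sum_j\exp(-u\delta_j^2/2+v\delta_j),\qquad u>0.
$$

Call a random pair $(u,v)$ *$M$-admissible* if $\mathbb E[(\log u)^2+(v^2/u)^2]\le M$. It may depend on $S$ in any way.

**Lemma 14 (Comparison).** Let $(u,v)$ and $(u',v')$ be $M$-admissible.

(a) We have $\mathbb E|F(u,v)-F(u',v')|^2\le C(M)$.

Along any sequence of point sets and pairs with the same $M$:

(b) If $(u,v)-(u',v')\to0$ in probability, then $\mathbb E|F(u,v)-F(u',v')|\to0$.

(c) If $\mathbb EF(u,v)\to0$, then $\mathbb EF(u',v')\to0$.

*Proof.* We use a covering device familiar from kernel regression [10]. Let $Q_s(r)=\#\{j:|x_j-x_s|\le r\}$. For any interval $A$ of length $r$,

$$
\sum_{s:\,x_s\in A}1/Q_s(r)\le1. \tag{10}
$$

Define

$$
\Theta=\frac1{Q_S(1)}\sum_j\frac1{1+\delta_j^2}\ge\frac12,\qquad
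\Theta'=\sum_{k\ge0}4^{-k}\frac{Q_S(1)}{Q_S(2^{-k})}\ge1.
$$

Exchange the sums over $s$ and $j$, and apply (10) to intervals tiling the line on each side of $x_j$. This gives

$$
\mathbb E\Theta\le2\sum_{i\ge0}\frac1{1+i^2}\le5,\qquad \mathbb E\Theta'\le\sum_{k\ge0}4^{-k}2^{k+1}=4.
$$

For an upper bound on $F$, use

$$
e^{-u\delta^2/2+v\delta}\le e^{v^2/u}e^{-u\delta^2/4}\le e^{v^2/u}\,\frac{1+4/u}{1+\delta^2}.
$$

For a lower bound, take the least $k$ with $4^k\ge1+u+v^2$. Each term with $|\delta_j|\le2^{-k}$ is at least $e^{-3/2}$, and there are at least $4^{-k}Q_S(1)/\Theta'$ such terms. Therefore, for every $u>0$ and $v$,

$$
-\tfrac32-\log\bigl(4(1+u+v^2)\Theta'\bigr)\le F(u,v)-\log Q_S(1)\le\frac{v^2}u+\log\bigl((1+4/u)\Theta\bigr). \tag{11}
$$

Since $1+u+v^2\le(1+u)(1+v^2/u)$, both outer expressions are bounded in $L^2$ for admissible pairs. This proves (a). It also makes the difference uniformly integrable. For (b) and (c), it now suffices to show that the difference tends to zero in probability.

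Fix $\eta>0$. There are a compact rectangle $A\subset(0,\infty)\times\mathbb R$ and a constant $M_1$, depending only on $M$ and $\eta$, such that with probability at least $1-\eta$ both pairs lie in $A$ and $\Theta+\Theta'\le M_1$. Let $A'$ be a compact rectangle in the same half-plane whose interior contains $A$. On this event, (11) gives $|F-\log Q_S(1)|\le M_2$ throughout $A'$, with $M_2$ deterministic.

The function $F$ is convex. It is therefore Lipschitz on $A$ with a deterministic constant, which proves (b).

For (c), there is $\theta\in(0,1)$, depending only on $A$ and $A'$, such that $(u',v')=\theta(u,v)+(1-\theta)(u'',v'')$ with $(u'',v'')\in A'$. Apply Hölder's inequality to the terms $j\ne S$:

$$
e^{F(u',v')}-1\le\bigl(e^{F(u,v)}-1\bigr)^\theta\,e^{(1-\theta)(F(u,v)+2M_2)}.
$$

Since $F\ge0$, the hypothesis gives $F(u,v)\to0$ in probability. As $\eta$ was arbitrary, $F(u',v')\to0$ in probability too. ∎

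### B.5 Completion of the main theorem

*Proof of Theorem 3.* For any scale $m>0$, take $x_j=\sqrt m\,\mu_j$. By (8) and Bayes' rule,

$$
J_t=\mathbb EF(U_t/m,\,V_t/\sqrt m),\qquad h(m)=\mathbb EF(1,Z). \tag{12}
$$

With $m=t\wedge n$, both pairs are admissible with an absolute constant, by (9). Lemmas 14(a) and 9 give (2).

Condition 2 trivially implies condition 3.

Assume condition 3. By (6), $h(t)\le2\sum_{i\ge1}q^{i^2/4}\to0$, so Lemma 9 gives $J_t\to0$. Lemma 14(c) gives $h(t\wedge n)\to0$. Monotonicity of $h$ gives condition 1.

Assume condition 1. By Lemma 9, it suffices to show $J_t-h(t)\to0$ along every sequence of horizons. Passing to subsequences leaves two cases.

- *Case $t\ge\eta n$ for a fixed $\eta>0$.* Use (12) with $m=n$. By (9), the pairs are admissible with a constant depending on $\eta$. Lemma 14(c) gives $J_t\to0$, and $0\le J_t-h(t)\le J_t$.

- *Case $t/n\to0$.* Use (12) with $m=t$ and $Z=T_t/\sqrt t$. Since $\lambda_t=\beta_1\cdots\beta_{t-1}$, Lemmas 12 and 13 give
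$$
\mathbb E(1-\lambda_t)\le\mathbb E\min(1,Ct/n_S)\to0.
$$
By (8), $\lambda_t\le U_t/t\le1$ and $|V_t-T_t|\le2(1-\lambda_t)\max_k|T_k|$. The variables $\max_k|T_k|/\sqrt t$ are tight. Lemma 14(b) therefore gives $J_t-h(t)\to0$.

This proves condition 2. ∎

*Proof of Corollary 4.* In regime (G), $L\asymp\log(1/q)$.

For equal spacing, keeping one neighbor in (12) and applying Jensen's inequality gives $h(n)\ge\log(1+e^{-n\Delta^2/2})$. With (6), this shows that $h(n)\to0$ exactly when $n\Delta^2\to\infty$. Since $\Delta\le1$, that is equivalent to $y=\nu\Delta^2\to\infty$. The sums in (1) are of order $K^5\Delta^4$ and $K^3\Delta^2$, so

$$
y^3+y^2/K^2\asymp L^2\Delta^2/K^5.
$$

This proves the first claim.

For the means $0,1,R$, the same bounds show that $h(n)\to0$ exactly when $\nu\to\infty$. Here (1) reads $\nu^3+\nu^2/R^2\asymp L^2/R^4$, which proves the second claim. ∎

### B.6 Sharp rates for fixed emissions

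We now work in the frozen model of regime (F). Constants may depend on the emissions. We use two published results.

*Mogulskii's theorem* [8, Theorem 5.1.2], after rescaling. Let i.i.d. finite-dimensional vectors have an everywhere finite log moment generating function $\Lambda$ and partial sums $G_k$. Fix $T>0$ and put $N'=m/T$. As $m\to\infty$, the paths $\omega(v)=G_{\lfloor N'v\rfloor}/N'$ on $[0,T]$ satisfy a large deviation principle in the supremum norm, with speed $N'$. The good rate function is $I(\omega)=\int_0^T\Lambda^*(\dot\omega)$ for absolutely continuous paths from zero, and $+\infty$ otherwise.

*Varadhan's lemma* [8, Theorem 4.3.1]. Under such a principle, every continuous $\Psi\ge0$ satisfies $-(N')^{-1}\log\mathbb Ee^{-N'\Psi(\omega)}\to\inf(I+\Psi)$.

**Lemma 15 (Finite rescaled time).** Start the radial recursion at $z_0=Nx$, with $x$ fixed. If $m/N\to T\in(0,\infty)$, then

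$$
-N^{-1}\log\mathbb E_s\ell_s(z_m)\to\mathcal V_s(T,x).
$$

Moreover, $\mathcal V_s(T,0)>0$.

*Proof.* For a bounded measurable path $\omega$, solve

$$
\dot e=-\|e+\omega\|^2(e+\omega),\qquad e(0)=x,
$$

and put $y=e+\omega$. The norm of $e$ cannot increase while it exceeds $\|\omega\|_\infty$. The solution is therefore global, with $\|e\|\le\max(\|x\|,\|\omega\|_\infty)$. By Gronwall's inequality, $\Psi(\omega)=\psi_s(y(T))$ is continuous. The substitution $\dot\omega=\dot y+\|y\|^2y$ shows that $\inf(I+\Psi)=\mathcal V_s(T,x)$. This is finite, as the path $\omega(v)=va_s$ shows.

Now let $\omega$ be the random path in Mogulskii's theorem, so that $N'\sim N$. Put $\omega_k=G_k/N'$ and $e_k=z_k/N'-\omega_k$. Then $e_0\to x$, and

$$
e_{k+1}=e_k-(1-\beta_k)(e_k+\omega_k)=\beta_ke_k-(1-\beta_k)\omega_k.
$$

In particular $\|e_k\|\le\max(\|e_0\|,\|\omega\|_\infty)$.

Because $N^3=3L^2$ and $qN\to0$, expanding $\tanh$ gives $N'(1-\beta(N'r))\to r^2$ uniformly for bounded $r$. The path $\omega$ is constant between grid points. On $\{\|\omega\|_\infty\le M\}$, the recursion is thus an Euler scheme for the differential equation, with uniform one-step error $o(1/N)$. The discrete Gronwall inequality gives $z_m/N'=y(T)+o(1)$. By (4), uniformly on this event,

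$$
\ell_s(z_m)=\exp\{-N'(\Psi(\omega)+o(1))\}.
$$

The level sets of $I$ are compact. So for any $A>0$, a large enough $M$ makes the complementary event have probability at most $e^{-AN}$ eventually. Also $\mathbb E_s\ell_s(z_m)^2=O(L^2)$, since $\|z_m\|\le L+\|g_m\|$. By Cauchy–Schwarz, the complement is negligible for both $\mathbb E_s\ell_s(z_m)$ and $\mathbb E_se^{-N'\Psi}$. Varadhan's lemma gives the limit.

The infimum of $I+\Psi$ is attained, and $I$ vanishes only at $\omega(v)=va_s$. For that path and $x=0$, the endpoint $y(T)$ is a positive multiple of $a_s$, so $\Psi>0$. Hence $\mathcal V_s(T,0)>0$. ∎

*Proof of Theorem 5(b).* Since $\|y^s\|^2y^s=a_s$, a path can wait at $y^s$ at no cost. Thus $\mathcal V_s(T,y^s)$ decreases to $\Gamma_s\le\psi_s(y^s)$ as $T\to\infty$.

Fix $T$, and let $m=\lceil TN\rceil$. Compare $z_t$ with a copy started from $Ny^s$ at time $t-m$. By Lemma 8, their distance at time $t$ is at most $\sqrt{3/T}\,N$ on every path. The second inequality in (4) and Lemma 15 give

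$$
\limsup_{q\to0}\bigl|-N^{-1}\log\mathbb E_s\ell_s(z_t)-\mathcal V_s(T,y^s)\bigr|\le\sqrt{3/T}.
$$

Letting $T\to\infty$ and averaging over $s$ gives $J_t=e^{-(\Gamma+o(1))N}$. Both $h(t)\le Ke^{-ct}$ and $q^{1/8}$ are $o(e^{-AN})$ for every $A$. Lemma 9 transfers the estimate to $\mathcal K_t$.

It remains to prove $\Gamma_s>0$. For a path from $y^s$, put $e=y-y^s$ and $\zeta=\dot y+\|y\|^2y$. The identity

$$
\langle\|y\|^2y-\|y^s\|^2y^s,\,e\rangle=\tfrac12(\|y\|^2+\|y^s\|^2)\|e\|^2+\tfrac12(\|y\|^2-\|y^s\|^2)^2
$$

gives $\langle e,\dot e\rangle\le\langle e,\zeta-a_s\rangle-\tfrac12\|y^s\|^2\|e\|^2$.

Let $\eta=\psi_s(y^s)/2$. For $\|e\|\le\eta$ and $0<\lambda\le1$, Fenchel's inequality and smoothness of $\Lambda_s$ give

$$
\lambda\langle e,\zeta-a_s\rangle\le\Lambda_s^*(\zeta)+C\lambda^2\|e\|^2.
$$

For a sufficiently small fixed $\lambda$, it follows that $\lambda\langle e,\dot e\rangle\le\Lambda_s^*(\zeta)$ while $\|e\|\le\eta$. A path that reaches $\|e\|=\eta$ therefore has integral cost at least $\lambda\eta^2/2$. Every other path has terminal cost at least $\eta$. ∎

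*Proof of Theorem 5(a).* By Lemma 9, it suffices to study

$$
J_t-h(t)=\mathbb E\,D_{\rm KL}(\operatorname{softmax}G_t\,\|\,\operatorname{softmax}z_t).
$$

Put $\Sigma_t=1+\sum_{k\le t}\|g_k\|$, which bounds $\|z_k\|$ for $k\le t$. By (7), once $2qL^2\le1$,

$$
\delta_t:=G_t-z_t=\sum_{k<t}(1-\beta_k)z_k,\qquad\|\delta_t\|\le t\,\Sigma_t^3/L^2. \tag{13}
$$

For fixed $t$, expanding $\tanh$ gives $L^2\delta_t\to\frac13\sum_{k<t}\|G_k\|^2G_k$ pointwise. By (5), (13) and dominated convergence, $L^4(J_t-h(t))\to c_t$.

Next we find a bound uniform over $t\le\eta N$, for a small fixed $\eta$. For a suitable $C_1$, Chernoff's bound shows that the event

$$
\{\Sigma_t\le C_1t,\quad\psi_S(G_t)\ge d_{\min}t/2\}
$$

fails with probability at most $Ce^{-ct}$. On this event, $\|\delta_t\|\le3C_1^3\eta^3t\le d_{\min}t/4$ if $\eta$ is small enough. Hence $\psi_S(z_t)\ge d_{\min}t/4$. Apply the exponential bound in (5) on the event. Off the event, use the bound $\|\delta_t\|^2$, (13) and Cauchy–Schwarz. This gives

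$$
L^4(J_t-h(t))\le Ct^8e^{-ct}\qquad(1\le t\le\eta N). \tag{14}
$$

Finally, any sequence of horizons $t\ge\eta N$ has a subsequence along which $t/N$ converges in $[\eta,\infty]$. By Lemma 15 with $x=0$, or by the proof of part (b), $J_t$ is exponentially small in $N$ along that subsequence. Hence $L^4\sup_{t\ge\eta N}J_t\to0$.

These three statements give $L^4\sup_t(J_t-h(t))\to\sup_tc_t$. By (14), $c_t\to0$, so the supremum is finite and attained. It is positive because $g_1$ is centered and not almost surely zero, which gives $c_2>0$. ∎

### B.7 Proof of divergence on typical paths

*Proof of Theorem 2.* Put $b=q/(K-1)$. Exact mixing sends $p_j$ to $\alpha p_j+b\in[b,1-q]$.

(a) At $z=L\,\mathcal C\mathbf e_0$, the softmax is $(1-q,b,\dots,b)$. After exact mixing, the odds of state $0$ against another state are

$$
\frac{\alpha(1-q)+b}{b(1+\alpha)}\ge\frac{e^L}3,
$$

since $\alpha\ge1/2$. The corresponding radial log odds are $L\tanh(\alpha\kappa)/\kappa\le L\tanh1$, since $\kappa\ge1$.

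(b) Compare $z_t$ with a copy restarted from zero $m=\lceil L^{2/3}\rceil$ steps earlier. Lemma 8 gives $\mathbb E\|z_t\|\le3L/\sqrt m+Cm=O(L^{2/3})$.

For exact Bayes, we apply the path-mixture estimate of [1] to the last $H=H(q)$ steps. Let $\pi$ be the law of $S_{t-H+1}$ given $X_{1:t-H}$. Then $\Pr(\pi(S_{t-H+1})<1/L)\le K/L$.

With probability at least $1-qH$, the latent state is constant on the window. Condition on that event, on the constant value $s$, and on $X_{1:t-H}$. Measure the likelihood of each candidate path on the window relative to the constant path $s$.

- Each other constant path has likelihood ratio at most $q$ with probability tending to one, by the law of large numbers and $c<d_{\min}$.
- The switching paths have total prior mass at most $qH$, and each likelihood ratio has mean one. Their weighted sum exceeds $qHL$ with probability at most $1/L$.

Outside the exceptional event for $\pi$, the reference path has prior mass at least $1/(2L)$. Thus, with probability tending to one, the posterior odds against $S_t$ are $O(qL^3)$. Every margin of $S_t$ is then at least $L-O(\log L)$. Every margin is also at most $L+\|g_t\|$. Therefore

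$$
z^E_t/L-\mathcal C\mathbf e_{S_t}\to0\quad\text{in probability}.
$$

This proves the first limit. It also shows that each wrong state has posterior mass $e^{-L+o(L)}$, and that the same is true after exact mixing. Hence, in probability,

$$
\frac{\Phi_q(z_t^E)}L-\mathcal C\mathbf e_{S_t}\to0,\qquad
\frac{R_q(z_t^E)}L-\frac{\tanh\kappa}\kappa\,\mathcal C\mathbf e_{S_t}\to0.
$$

These give the second limit. Both outputs have margins of order $L$ and differ by $O(L)$, so (5) gives the KL statement. ∎

### B.8 Proof of the binary exponent

*Proof of Proposition 6.* Fix $s$. Identify a centered vector with its log odds toward $s$, which is an isometry onto $\mathbb R$. Then $\psi_s(y)=y_+$ and

$$
\Lambda(p)=\log\mathbb E_s(f_s/f_{1-s})^p.
$$

This function is strictly convex, with $\Lambda(-1)=\Lambda(0)=0$. On $[-1,0]$, the ratio $\Lambda(p)/p=D_{1+p}(f_s\|f_{1-s})$ increases strictly and continuously from $0$ to $(y^s)^3$.

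For $0\le y\le y^s$, let $p(y)\in[-1,0]$ solve $\Lambda(p)/p=y^3$. Put $p(y)=0$ for $y>y^s$. Then $\Lambda(p(y))=p(y)y^3$ for all $y\ge0$. Define $W(y)=-\int_y^\infty p(x)\,dx$. While a path is nonnegative, Fenchel's inequality gives

$$
\Lambda^*(\dot y+y^3)\ge p(y)\dot y=\frac d{dv}W(y). \tag{15}
$$

A path from $y^s$ that reaches zero therefore costs at least $W(0)$. A path that stays positive and ends at $y$ costs at least $W(y)+y$, which is at least $W(0)$ because $W'\ge-1$. So $\Gamma_s\ge W(0)$.

Conversely, first move linearly from $y^s$ to $y^s-\eta$ in unit time. The cost tends to zero with $\eta$, because $\Lambda^*$ is continuous and zero at $\Lambda'(0)$. Then follow

$$
\dot y=\Lambda'(p(y))-y^3.
$$

The right side is continuous on $[0,y^s-\eta]$, and strictly negative there by strict convexity. The path reaches zero in finite time, with equality in (15). Hence $\Gamma_s=W(0)$. By Fubini's theorem,

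$$
W(0)=\int_{-1}^0\bigl(\Lambda(p)/p\bigr)^{1/3}dp=\int_0^1D_a(f_s\|f_{1-s})^{1/3}\,da. \qquad∎
$$

## References

1. Q. Wen, S. Liu, Z. Zhou, X. Zeng and N. Su. How wrong can a good predictor be? Diverging updates with vanishing predictive KL. arXiv:2609.11132, 2026.
2. R. Khasminskii and O. Zeitouni. Asymptotic filtering for finite state Markov chains. *Stochastic Processes and their Applications* 63(1):1–10, 1996.
3. G. K. Golubev. On filtering for a hidden Markov chain under square performance criterion. *Problemy Peredachi Informatsii* 36(3):22–28, 2000.
4. Y. Zhao, O. Eberhard, M. Khammassi, A. H. Sayed and M. Muehlebach. Why linear recurrent memory works in partially observable reinforcement learning. arXiv:2605.31261, 2026.
5. V. Bordignon, V. Matta and A. H. Sayed. Adaptive social learning. arXiv:2004.02494, 2020.
6. A. Pambukyan and H. Nersisyan. Sliding-window detection of hidden regimes under stochastic switching. arXiv:2611.34905, 2026.
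7. N. W. Barendregt, K. Josić and Z. P. Kilpatrick. Analyzing dynamic decision-making models using Chapman–Kolmogorov equations. arXiv:1903.10131, 2019.
8. A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd edition. Springer, 1998.
9. M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*, 2nd edition. Springer, 1998.
10. L. Devroye and T. J. Wagner. Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Annals of Statistics* 8(2):231–239, 1980.
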